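# On Solution Functions under Constraint Deletion: Resilient Approximation and a Sharp Redundancy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many constraints a linear program (LP) or convex quadratic program (QP) can lose without any change to its solution function. Write $\Lambda=\log(1/\epsilon)/\log\log(1/\epsilon)$. We prove that *(1)* every function with $r$ bounded derivatives on $[0,1]^d$ is approximated within $\epsilon$ by one LP with $O(\epsilon^{-d/r}+k\Lambda)$ constraints, any $k$ of which may be deleted; *(2)* every LP or QP with fixed matrices that does this for a non-affine $C^2$ function needs $\Omega(k\Lambda)$ constraints; hence *(3)* when a fraction $\delta$ of the constraints may be deleted, the best accuracy attainable at any size is $\delta^{\Theta(1/\delta)}$; and *(4)* under random deletion at any fixed rate, $O(\epsilon^{-d/r})$ constraints suffice. Linear inequalities thus admit erasure codes far more efficient than repetition, but the rate of these codes must vanish as the accuracy improves.

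## 1 Introduction

Our object is the solution function of an LP or QP with fixed matrices,

$$\pi(x)=\arg\min_z\Big\{\tfrac12z^\top Qz+(c+U_0x)^\top z\ :\ Az\le b+Ux\Big\},\tag{1}$$

where $x\in[0,1]^d$ is the input and $Q\succeq0$. Jin et al. (2022) gave an LP construction that approximates any $C^2$ function with $O(\epsilon^{-d/2})$ constraints. In an experiment in their appendix, they encode an image as an LP and discard a random subset of its inequalities. The picture holds up until about 90% of them are gone.

This suggests designing programs that lose *nothing* when constraints are discarded. Two questions follow:

**(1)** How many constraints are needed if any $k$ of them may be deleted?

**(2)** Does universal approximation survive if a fixed fraction may be deleted?

The obvious approach to the first question is to write every constraint $k+1$ times. For a max-affine program there is no alternative, since inside an affine piece the only active constraints are copies of that piece. Equations can be protected more cheaply by adding linear combinations, but inequalities cannot be recovered from their combinations by subtraction. Nevertheless, we show that the cost of protection can be made additive, and we determine its order per deletion.

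The answer to the second question is no. There is an error floor, whose logarithm has the same order for every smooth non-affine target.

### 1.1 Why study deleted constraints?

**Pruning and dropout.** Constraints play the part of neurons in an optimization layer. Deleting them is the analogue of pruning a network or of losing some of its units.

**Codes for inequalities.** A program that tolerates deletions is an erasure code whose decoder is the solver itself. The solver need not be told which constraints are missing.

**Where the input enters.** Jin et al. also use programs whose constraint matrix depends on the input. Both classes are universal approximators, but resilience separates them (Section 5).

### 1.2 Contributions

- We construct LPs with $O(\epsilon^{-d/r}+k\Lambda)$ constraints that tolerate any $k$ deletions (Theorem 1).
- We prove that $\Omega(k\Lambda)$ constraints are necessary, even with a quadratic objective and any number of variables. For LPs with a fixed cost vector, this holds even if only the optimal value must stay accurate (Theorem 2).
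- We determine the error floor under adversarial deletion and the cost of reliability under random deletion (Corollaries 1 and 2).

### 1.3 Related work

**Approximation by solution functions.** Jin et al. (2022) also obtain size $O(\epsilon^{-d/r})$ with several layers and input-dependent matrices. Convex liftings realize piecewise affine functions as LP solutions (Nguyen et al. 2018). Folding approximates a disk or a parabola at logarithmic size (Ben-Tal and Nemirovski 2001; Yarotsky 2017). Deep ReLU networks, which LPs can simulate, reach size $\tilde O(\epsilon^{-d/(2r)})$ (Yarotsky and Zhevnerchuk 2020). Repetition therefore gives a cost of $\tilde O(\epsilon^{-d/(2r)})$ per deletion, and we know of no better earlier bound. We reduce it to $O(\Lambda)$.

**Redundancy and faults.** Computation with unreliable parts goes back to von Neumann (1956); see Anshu et al. (2026) for adversarial faults. Erasure coding (Reed and Solomon 1960) has been applied to linear system solvers (Gleich, Grama, and Zhu 2014). The closest geometric notion is that of a positive spanning set which remains spanning after deletions (Marcus 1984). In our terms, it protects a feasible set consisting of one point. Optimization with discarded constraints (Matoušek 1995; Campi and Garatti 2011) studies how the optimum of a given program moves. We have not found the design question above in the literature.

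**Techniques.** The construction uses halfspace depth (Tukey 1975), a variant of Feige's (2006) small-deviation inequality, and Yarotsky's (2017) reduction of smooth approximation to interpolation and squaring. The lower bound starts from the slack factorization of Yannakakis (1991). It averages over scales, as do lower bounds for the greater-than problem (Braverman and Weinstein 2012).

## 2 Preliminaries

### 2.1 Model class

Let $X=[0,1]^d$, and let $F_{r,d}$ be the unit ball of $W^{r,\infty}(X)$, for an integer $r\ge1$. Errors are uniform on $X$ and logarithms are natural. We take $0<\epsilon\le1/16$ and put

$$\Lambda(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

Implied constants in size bounds depend only on $d$ and $r$.

### 2.2 Resilient programs

A *program* is a problem (1) with a unique minimizer for every $x\in X$. Its *size* $N$ is the number of inequalities, so an equation counts twice. Its *output* is a fixed affine function of $(x,\pi(x))$. It is a *fixed-cost LP* if $Q=0$ and $U_0=0$. Uniqueness forces such an LP to have at most $N$ variables.

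**Definition 1.** A set $S$ of constraints is *harmless* if, after $S$ is deleted, $\pi(x)$ remains the unique minimizer for every $x\in X$. A program is *$k$-resilient* if every set of at most $k$ constraints is harmless.

Subsets of harmless sets are harmless. The output of a $k$-resilient program can be made a coordinate of $\pi$ with $2(k+1)$ further constraints.

## 3 Resilient approximation through halfspace depth

Proofs of all results are in the appendix.

**Theorem 1 (Additive redundancy).** *For every $f\in F_{r,d}$ and $k\ge0$, there is a $k$-resilient fixed-cost LP of size*

$$O\big(\epsilon^{-d/r}+k\Lambda(\epsilon)\big)$$

*whose output is within $\epsilon$ of $f$.*

For $r=2$, a constant-factor increase over the size in Jin et al. thus protects against $\epsilon^{-d/2}/\Lambda$ adversarial deletions.

The main step is resilient interpolation. Let $G=\{0,\dots,n\}^d$. Let $u(x)\in\mathbb R^G$ be the barycentric weights of $nx$ in the standard triangulation of the grid (Kuhn 1960).

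**Proposition 1 (Interpolation).** *For $n\ge3$, the map $u(x)$ is the solution function of a $k$-resilient fixed-cost LP of size $O(n^d+k\log n/\log\log n)$.*

The usual convex lifting imposes $u_v\ge0$ for each $v\in G$. We impose instead $\langle s,u\rangle\ge0$ for random nonnegative functions $s$ on $G$. Their distribution is chosen so that every competitor of $u(x)$ violates many constraints.

Using separate constraints for each of the $J\asymp\log n$ scales would cost $O(J)$ per deletion. We save a factor $\log J$ by letting one constraint serve nearly all scales, with bumps placed at density about $1/J$. A violation detected by one bump is also detected by about $\log J$ of its descendants.

The following rule assembles such programs.

**Proposition 2 (Composition).** *Let $P_1,P_2$ be fixed-cost LPs. Suppose the input of $P_2$ is an affine function of $(x,\pi_1(x))$ that stays in the domain of $P_2$. Then the two solutions together form the solution function of one fixed-cost LP, whose constraints are those of $P_1$ and $P_2$. The union of a harmless set of $P_1$ and a harmless set of $P_2$ is harmless for this LP.*

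## 4 The price of a deletion

### 4.1 Adversarial deletion

**Theorem 2 (Lower bound).** *Let $f\in C^2(X)$ be non-affine. There is $\epsilon_0(f)>0$ such that, for all $\epsilon\le\epsilon_0(f)$ and $k\ge0$, the bound*

$$N\ge\tfrac1{100}(k+1)\Lambda(\epsilon)$$

*holds for*

*(a) every $k$-resilient program (1) whose output is within $\epsilon$ of $f$;*

*(b) every fixed-cost LP whose optimal value is within $\epsilon$ of $f$ after each deletion of at most $k$ constraints.*

For $k\ge\epsilon^{-d/2}$, the optimal size is therefore $\Theta(k\Lambda)$ for every non-affine $C^2$ function in $F_{2,d}$, once $\epsilon$ is small. Part (b) allows the minimizer to move. It is attained for $f(x)=x^2$ by the program of Proposition 1 with a rescaled objective.

The proof considers pairs of inputs at about $\log(1/\epsilon)$ scales. Duality forces at least half of these pairs to be witnessed by more than $k$ slack functions. A cross-ratio argument shows that one slack function witnesses only $O(\log\log(1/\epsilon))$ scales on average.

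Let $\epsilon^*(f,\delta)$ be the infimum of the errors of programs, of any size $N$, that are $\lfloor\delta N\rfloor$-resilient.

**Corollary 1 (Error floor).** *There is $c_d>0$ such that, for every non-affine $f\in C^2(X)$ and all sufficiently small $\delta$,*

$$\delta^{200/\delta}\le\epsilon^*(f,\delta)\le\delta^{c_d/\delta}.$$

By comparison, uniform repetition of a program of size $N_0$ guarantees a fraction of about $1/N_0$. Applied to the LP of Jin et al., it gives error $O(\delta^{2/d})$.

### 4.2 Random deletion

**Corollary 2.** *Let $\rho,\eta\in(0,1/2]$, and keep each constraint independently with probability $\rho$. Every $f\in F_{r,d}$ is approximated within $\epsilon$ by an LP of size*

$$O\Big(\rho^{-1}\big(\epsilon^{-d/r}+\Lambda(\epsilon)\log(1/\eta)\big)\Big)$$

*for which the deleted set is harmless with probability at least $1-\eta$. For $f$ and $\epsilon$ as in Theorem 2, any program with these properties has size at least $\Lambda(\epsilon)\log(1/\eta)/(200\rho)$.*

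In the setting of the image experiment, a constant overhead therefore allows 90% of the constraints to be dropped while the entire solution function is preserved with high probability.

## 5 The role of the model

The floor depends on the matrix being fixed. For QPs, it also depends on preserving the solution rather than one approximate output.

**Proposition 3.**

*(a) If $A$ may depend affinely on $x$, every $f\in F_{r,d}$ is approximated within $\epsilon$ by a $k$-resilient LP of size $2k+O(\epsilon^{-d/r})$.*

*(b) For every $\epsilon>0$, there is a QP (1) whose output stays within $\epsilon$ of $x^2$ on $[0,1]$ after any deletion of at most a quarter of its constraints.*

## 6 Conclusion

Each tolerated deletion costs $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ constraints once $k$ is large, and this determines the accuracy available at each small deletion fraction. Two questions remain. The term $\epsilon^{-d/r}$ is not optimal for small $k$, and we have not determined the full tradeoff in that range. We also do not know whether an LP of the form (1) can behave like the QP in Proposition 3(b).

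## Appendix A: Proofs for Section 3

### A.1 Two probabilistic lemmas

**Lemma 1.** *Let $\mu$ be a discrete probability distribution on a $D$-dimensional real vector space, and let $\delta,\eta\in(0,1/2]$. Draw $m\ge C_0(D\log(1/\delta)+\log(1/\eta))/\delta$ independent samples, where $C_0$ is absolute. With probability at least $1-\eta$, every open homogeneous halfspace of mass at least $\delta$ contains at least $\delta m/2$ samples.*

This follows from the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor 1993), which bounds the failure probability by $4(2em/D)^De^{-\delta m/16}$.

**Lemma 2.** *Let $a_H\in\mathbb R$, $p_H>0$ and $c_H\in[0,1]$ be finite families with*

$$\sum_Hp_H(1-c_H)\le1,\qquad\sum_Hp_Hc_Ha_H\ge0,\qquad a^*:=\max_{c_H>0}a_H>0.$$

*Suppose $0<\delta\le1$ and $\sum_{H:\,a_H\ge2\delta a^*}p_Hc_H\ge\delta$. If the $\xi_H$ are independent Poisson variables of means $p_H$, then $\Pr(\sum_H\xi_Ha_H>0)\ge\delta/700$.*

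*Proof.* Split $\xi_H$ into independent Poisson parts of means $p_Hc_H$ and $p_H(1-c_H)$. All the second parts vanish with probability at least $e^{-1}$. The first parts give a compound Poisson sum whose jump measure has mass $p_Hc_H$ at $a_H$. Add mass $1$ at zero, which does not change the sum.

Divide the jump measure, splitting atoms if needed, into its top part of mass $\delta$, its bottom part of mass $1$, and the middle. The three corresponding sums are independent. Let $t\ge2\delta a^*$ be the smallest top jump and $-t'\le0$ the largest bottom jump. The middle sum has jumps bounded in absolute value by $B=\max(t,t')$. Its mean is at least $t'-\delta a^*\ge t'-t/2$.

Let $Y$ be the centered middle sum and $v$ its variance. If $v\le B^2/8$, Chebyshev's inequality gives $\Pr(Y>-B/2)\ge1/2$. Otherwise $\mathbb EY^4\le B^2v+3v^2\le11v^2$. Cauchy–Schwarz and Hölder's inequality then give

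$$\Pr(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4v}\ge\frac{v^2}{4\,\mathbb EY^4}\ge\frac1{44}.$$

Suppose that $Y>-B/2$, some top jump occurs, and no bottom jump occurs. Then the total exceeds $t/2+t'-B/2\ge0$. The required probability is thus at least $e^{-2}(1-e^{-\delta})/44\ge\delta/700$. ∎

### A.2 A multiscale decomposition

Work on $Z=\{0,\dots,2^J-1\}$. A *block of level $j$* is a subset $I=\{a,\dots,a+2^j-1\}$ of $Z$ with $2^j\mid a$. With $\theta=(t-a)/2^j$, define three nonnegative *bumps*

$$\phi_{I,i}(t)=16\cdot4^j\binom2i\theta^i(1-\theta)^{2-i}\,\mathbf 1_I(t),\qquad i=0,1,2.$$

They sum to $16\cdot4^j\mathbf 1_I$. At level $0$ only the first is nonzero. By Bernstein subdivision, each bump of positive level is a combination of the six bumps of its two child blocks, with coefficients in $[0,4]$.

Fix $y\in\{0,\dots,2^J-2\}$ and put $q_y(t)=(t-y)(t-y-1)$. A block of level $j\ge1$ is *free* if $[a,a+2^j]$ is at distance at least $2^j$ from $[y,y+1]$. A singleton is free unless it is $\{y\}$ or $\{y+1\}$. Sub-blocks of free blocks are free. We call a bump free if its block is.

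**Lemma 3.** *We can write $q_y=\sum_Hc_H\phi_H$ on $Z$, with $c_H\in[1/32,1]$ for free bumps and $c_H=0$ otherwise. At each level, at most $135$ coefficients differ from $1$.*

*Proof.* The maximal free blocks partition $Z\setminus\{y,y+1\}$. Let $I$ be one of them, of level $j$. Its parent is not free. Hence $|t-y|$ and $|t-y-1|$ lie in $[2^j,4\cdot2^j]$ on $I$, and on all of $[a,a+2^j]$ if $j\ge1$.

The Bernstein coefficients of a product of two affine functions are averages of products of their endpoint values. Therefore $q_y\mathbf 1_I=\sum_i\beta_i\phi_{I,i}$ with $\beta_i\in[1/16,1]$.

Give coefficient $1/32$ to the bumps one or two generations below $I$, and coefficient $1$ to all deeper ones. Together these contribute $\kappa\sum_i\phi_{I,i}$, where

$$0\le\kappa\le\tfrac1{32}\big(\tfrac14+\tfrac1{16}\big)+\tfrac1{48}<\tfrac1{32}.$$

Set $c_{I,i}=\beta_i-\kappa$.

Each level has at most three non-free blocks, and hence at most six maximal free blocks. At most $3+6+12+24=45$ of its blocks carry a coefficient other than $1$. ∎

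### A.3 Proof of Proposition 1

Let $2^J$ be the least power of two exceeding $2n$. Let $\mathcal L$ consist of the affine maps $v\mapsto v_i$ and $v\mapsto v_i-v_j+n$, $i<j$, from $G$ to $Z$. The program is

$$\min_{u\in\mathbb R^G}\ \sum_{\ell\in\mathcal L}\langle\ell^2,u\rangle\quad\text{s.t.}\quad\sum_vu_v=1,\quad\sum_vu_vv=nx,\quad\langle s,u\rangle\ge0\ \ (s\in\mathcal S).\tag{2}$$

Each inequality expressing the equations is repeated $k+1$ times. The list $\mathcal S$ will be sampled from several families of nonnegative functions.

Fix $\ell\in\mathcal L$ and set $j_0=\lceil\log_2J\rceil$. Group the levels into *bands*: each level below $j_0$ is a band, and the levels $j_0,\dots,J$ form one long band. Each band has one family, which does not depend on $y$ or $u$.

For the analysis, fix $y$ and $u$, and put $\bar u(t)=\sum_{\ell(v)=t}u_v$. Let $q^{\mathcal B}$ be the part of the expansion in Lemma 3 that belongs to band $\mathcal B$. The *slab* is $\{v:\ell(v)\in\{y,y+1\}\}$.

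**The long band.** Put $p=1/(135J)$ and $L=\lceil(\log J)/10\rceil\le j_0$. Above level $j_0$, set $\psi_H=\phi_H$ and $p_H=p$. At level $j_0$, set $\psi_H=\phi_H/L$ and $p_H=Lp$. The family is $s=\sum_H\xi_H\,\psi_H\circ\ell$, with independent Poisson $\xi_H$ of means $p_H$. We claim that

$$\langle q^{\mathcal B},\bar u\rangle<0\quad\Longrightarrow\quad\Pr(\langle s,u\rangle<0)=\Omega(\log J/J).\tag{3}$$

Apply Lemma 2 with $a_H=-\langle\psi_H,\bar u\rangle$ and $\delta=Lp/32$. We have

$$\sum_Hp_H(1-c_H)\le135p(J-j_0+L)\le1,\qquad\sum_Hp_Hc_Ha_H=-p\langle q^{\mathcal B},\bar u\rangle>0.$$

In particular $a^*>0$. By subdivision, a bump with $-\langle\phi_H,\bar u\rangle>0$ has a child for which this quantity is at least $1/24$ as large. Start at a free bump attaining $a^*$. Follow such children until the chain has $L$ members or reaches level $j_0$.

All members are free, so in either case $\sum p_Hc_H\ge Lp/32=\delta$ over the chain. Every member satisfies

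$$a_H\ge\frac{24^{-L}}{L}\,a^*\ge2\delta a^*,$$

because $24^LL^2\le24J^{0.52}\le2160J$. This proves (3). The family spans a space of dimension at most $3\cdot2^{J-j_0}=O(n/J)$.

**Levels $1\le j<j_0$.** Take $s=\sum_H\xi_H\,\phi_H\circ\ell$ over level $j$, with all means $1/135$. Lemma 2 applies with $\delta=1/4320$, since the maximizing bump alone supplies the required mass. So (3) holds with probability $\Omega(1)$. The dimension is $O(n2^{-j})$.

**Level $0$.** Take $s(v)=16\,\xi_{\ell(v)}(1+\zeta_v)$, where the $\xi_t$ are Poisson of mean $1/135$ and the $\zeta_v$ are uniform signs, all independent. The dimension is at most $(n+1)^d$. We claim that

$$\langle q^{\mathcal B},\bar u\rangle\le0\ \text{ and }\ u\not\equiv0\text{ off the slab}\quad\Longrightarrow\quad\Pr(\langle s,u\rangle<0)=\Omega(1).\tag{4}$$

Write

$$\tfrac1{16}\langle s,u\rangle=\sum_t\xi_t\bar u(t)+\sum_v\xi_{\ell(v)}\zeta_vu_v.$$

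The second sum is symmetric given $\xi$. If $\bar u$ is nonzero somewhere outside $\{y,y+1\}$, Lemma 2 makes the first sum negative with probability $\Omega(1)$, and (4) follows.

Otherwise choose $v_0$ off the slab with $u_{v_0}\ne0$. With probability $\Omega(1)$ we have $\xi_y=\xi_{y+1}=0$ and $\xi_{\ell(v_0)}>0$. The first sum is then zero. The second is a nontrivial sum of random signs, so it is negative with probability at least $1/4$.

**Sampling.** Let $D_i$ and $\delta_i$ be the dimension bound and the probability bound of the $i$th family. There are $O(\log J)$ families over all $\ell$, and

$$\sum_i\frac{D_i\log(1/\delta_i)}{\delta_i}=O(n^d),\qquad\sum_i\frac1{\delta_i}=O\Big(\frac J{\log J}\Big).\tag{5}$$

By Lemma 1, we can choose $O((D_i\log(1/\delta_i)+k)/\delta_i)$ members of family $i$ so that every halfspace $\{s:\langle s,u\rangle<0\}$ of mass at least $\delta_i$ contains more than $k$ of them. These members form $\mathcal S$, and (5) gives the stated size.

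**Resilience.** Let $u$ be feasible after at most $k$ deletions. It violates at most $k$ members of $\mathcal S$. By (3), every band other than level $0$ has $\langle q^{\mathcal B},\bar u\rangle\ge0$. By (4), level $0$ contributes a positive amount unless $u$ vanishes off the slab. Thus, for all $\ell$ and $y$,

$$\langle q_y\circ\ell,u\rangle\ge0,\quad\text{with equality exactly when $u$ vanishes off the slab.}\tag{6}$$

A simplex containing $nx$ has vertices $a,\ a+e_{i_1},\ \dots,\ a+e_{i_1}+\dots+e_{i_d}$, for a grid point $a$ and an ordering of the coordinates. These are exactly the $v$ for which $v-a$ is a zero-one vector that is nonincreasing in this ordering. The vertex set is therefore an intersection of slabs, one for each $\ell$, with indices $y_\ell$.

On the equations in (2), the objective differs by a constant from $\sum_\ell\langle q_{y_\ell}\circ\ell,u\rangle$. This sum vanishes at $u(x)$, which is feasible because all $s$ are nonnegative. By (6), $u(x)$ is optimal and every minimizer is supported on the vertices of the simplex. These are affinely independent, so the equations force $u=u(x)$. ∎

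### A.4 Proof of Proposition 2

We use Hoffman's (1952) bound. For each matrix $B$ there is a constant $H$ such that $\operatorname{dist}(z,P)\le H\|(Bz-\beta)_+\|$ whenever $P=\{z:Bz\le\beta\}$ is nonempty.

Substitute the affine function $w(x,z_1)$ for the input of $P_2$, and minimize $Kc_1^\top z_1+c_2^\top z_2$. Delete a harmless set from each program, and let $(z_1,z_2)$ be feasible. Put $\Delta=c_1^\top(z_1-\pi_1(x))\ge0$ and $w^*=w(x,\pi_1(x))$.

The surviving constraints of $P_1$, together with $c_1^\top z\le c_1^\top\pi_1(x)$, define the single point $\pi_1(x)$. Hence $\|z_1-\pi_1(x)\|\le H\Delta$. It follows that $z_2$ violates the surviving constraints of $P_2$ at $w^*$ by at most a constant times $\Delta$. A second application of Hoffman's bound gives

$$c_2^\top z_2\ge c_2^\top\pi_2(w^*)-K_0\Delta.$$

One constant $K_0$ serves all $x$ and all of the finitely many harmless sets. For $K>K_0$, the minimum is attained only when $\Delta=0$. This forces $z_1=\pi_1(x)$ and then $z_2=\pi_2(w^*)$. ∎

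### A.5 Proof of Theorem 1

Let $P_v$ be the Taylor polynomial of $f$ of degree $r-1$ at $v/n$. The weights $u_v(x)$ are nonnegative, sum to one, and vanish unless $\|x-v/n\|_\infty\le1/n$. So $f$ is within $O(n^{-r})$ of

$$\sum_vu_v(x)P_v(x)=\sum_{|\beta|<r}g_\beta(x)\,x^\beta.$$

Each $g_\beta$ is linear in $u(x)$ and is bounded by $O(1)$. By polarization and rescaling, the right side can be computed from $x$ and the $g_\beta$ by affine operations and $O(1)$ evaluations of $\psi(t)=t(1-t)$ on $[0,1]$.

Let $\psi_n$ be the piecewise linear interpolant of $\psi$ at the points $v/n$. Let $\omega_n$ interpolate the values $v\bmod2$ at the same points. Both are outputs of the one-dimensional program of Proposition 1, and

$$\psi(t)=\psi_n(t)+n^{-2}\psi(\omega_n(t)).$$

Iterating $r$ times approximates $\psi$ within $n^{-2r}$. All intermediate values, exact or approximate, are $O(1)$. The rescalings can therefore be fixed in advance, and the total error is $O(n^{-r})$.

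We have used one $d$-dimensional and $O(1)$ one-dimensional interpolation programs. Combine them by Proposition 2, and take $n$ to be a sufficiently large multiple of $\epsilon^{-1/r}$. ∎

## Appendix B: Proofs for Section 4

### B.1 Cross-ratios

Call a Borel function $\sigma:[0,1]^2\to[0,\infty)$ *admissible* if it is symmetric, vanishes on the diagonal, and satisfies

$$\sum_{a,b}\alpha_a\alpha_b\,\sigma(x_a,x_b)\ge0\quad\text{whenever}\quad\sum_a\alpha_a=\sum_a\alpha_ax_a=0.\tag{7}$$

Put $\tau(y,x)=\sigma(y,x)/(x-y)$ for $y<x$. For $x_1<x_2<x_3<x_4$, write $\sigma_{ab}$ and $\tau_{ab}$ for the values at $(x_a,x_b)$, and define

$$\chi(x_1,x_2,x_3,x_4)=\frac{\sigma_{13}\sigma_{24}}{\sigma_{14}\sigma_{23}}.$$

**Lemma 4.** *If $\sigma$ is admissible, then $\tau_{13}\ge\tau_{12}+\tau_{23}$, so $\tau$ is monotone under inclusion of intervals. If $\sigma_{23}>0$, then also*

$$\chi(x_1,x_2,x_3,x_4)\ge1,\qquad\tau_{14}\le4\,\frac{x_4-x_1}{x_3-x_2}\,\max(\tau_{13},\tau_{24}).\tag{8}$$

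*Proof.* Rescale the points to $-a,0,1,1+b$. The vectors $\alpha=(1,-1-a,a,0)$ and $\beta=(0,b,-1-b,1)$ satisfy the side conditions in (7). For the bilinear form defined by $\sigma$,

$$\begin{aligned}
\langle\alpha,\alpha\rangle&=2a(1+a)(\tau_{13}-\tau_{12}-\tau_{23}),\\
\langle\beta,\beta\rangle&=2b(1+b)(\tau_{24}-\tau_{23}-\tau_{34}),\\
\langle\alpha,\beta\rangle&=\sigma_{14}-D(\tau_{13}+\tau_{24})+(D+ab)\tau_{23}+b\sigma_{12}+a\sigma_{34},
\end{aligned}$$

where $D=(1+a)(1+b)$. The first identity involves only three points and gives superadditivity.

Put $t=\tau_{23}$, $P=\tau_{13}-t$ and $P'=\tau_{24}-t$. Cauchy–Schwarz gives

$$\sigma_{14}\le D(t+P+P')-abt+2\sqrt{abDPP'}.$$

The last term is at most $abt+DPP'/t$. Hence $\sigma_{14}\le D\tau_{13}\tau_{24}/t$, which says $\chi\ge1$. The same display gives $\sigma_{14}\le4D\max(\tau_{13},\tau_{24})$. Since $D\le(1+a+b)^2$, the other inequality follows. ∎

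Fix $R>6$, and put $h=e^{-R}$ and $T=R^8$. Let

$$\Omega=\{(y,x)\in[0,1]^2:x-y\ge h\},\qquad d\nu=\frac{dx\,dy}{x-y}.$$

Then $\nu(\Omega)\ge R-1$. A *row* (fixed $y$) carries the measure $dx/(x-y)$, and a *column* (fixed $x$) carries $dy/(x-y)$. Each has mass at most $R$. In the next two lemmas, $\sigma$ is admissible and positive on $\Omega$.

**Lemma 5.** *Outside a subset of $\Omega$ of measure at most $8+\log T$, every pair $(y,x)$ has the following property. If $x-y'$ and $x'-y$ are both at least $T(x-y)$, then $\chi(y',y,x,x')\ge R^6/2$.*

*Proof.* For each length $w=x-y$, tile $[0,1]$ from the left by intervals $[y_0,x_0]$ of length $Tw$. The remainder has length at most $\min(1,Tw)$. Call $(y,x)$ *regular* if it lies in a tile, at distance at least $Tw/R$ from both ends, and

$$\max\big(\tau(y_0,x),\tau(y,x_0)\big)\ge\tau(y_0,x_0)/R.\tag{9}$$

Suppose two pairs of length $w$ interior to one tile fail (9), say $(y_1,x_1)$ and $(y_2,x_2)$ with $y_1\le y_2$. Applying (8) to $y_0<y_1<x_2<x_0$ gives $x_2-y_1<4Tw/R$.

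For fixed $w$, the irregular $y$ therefore have Lebesgue measure at most $\min(1,Tw)+7/R$, including those near the ends of tiles. Integration against $dw/w$ over $[h,1]$ gives at most $8+\log T$.

For a regular pair, (9) and the monotonicity of $\tau$ give

$$\chi(y_0,y,x,x_0)=\frac{(x-y_0)(x_0-y)}{Tw^2}\cdot\frac{\tau(y_0,x)\,\tau(y,x_0)}{\tau(y_0,x_0)\,\tau(y,x)}\ge\frac T{2R}\cdot\frac1R.$$

The assumptions imply $y'\le y_0$ and $x'\ge x_0$. Finally,

$$\chi(y',y,x,x')=\chi(y',y_0,x,x')\,\chi(y_0,y,x,x_0)\,\chi(y_0,y,x_0,x').$$

The outer factors are at least $1$ by (8), or equal to $1$ if their arguments coincide. ∎

### B.2 One constraint witnesses few pairs

For a Borel function $s:[0,1]\to[0,\infty)$, define

$$m_s(y)=\int_{y+h}^1\frac{s(x)}{\sigma(y,x)}\,\frac{dx}{x-y},\qquad W(s)=\big\{(y,x)\in\Omega:s(x)>R^{-2}m_s(y)\,\sigma(y,x)\big\}.$$

**Lemma 6.** *For every such $s$, we have $\nu(W(s))\le12+24\log R$.*

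*Proof.* Rows with $m_s(y)\in\{0,\infty\}$ meet $W(s)$ in null sets, so we discard them and put $a=0$ there. On the other rows put

$$a(y,x)=\frac{s(x)}{m_s(y)\,\sigma(y,x)}.$$

Every row integral of $a$ is at most $1$, so $\int a\,d\nu\le1$. Remove from $W(s)$ the pairs with $a>1$ and the columns on which the integral of $a$ exceeds $R$. By Markov's inequality, each removal costs measure at most $1$. Call the remainder $W'$. On it, $R^{-2}<a\le1$.

For $(y,x)\in W'$, define

$$\begin{aligned}X'&=\{x':(y,x')\in W',\ x'-y\ge T(x-y)\},\\Y'&=\{y':(y',x)\in W',\ x-y'\ge T(x-y)\}.\end{aligned}$$

In a fixed row, consider the pairs whose $X'$ has row mass less than $1$. Let $w_0$ be the infimum of their lengths. The part of the row with lengths in $[w_0,Tw_0]$ has mass at most $\log T$. The part of $W'$ beyond it has mass at most $1$, by monotone convergence. These pairs therefore have total measure at most $1+\log T$. The same argument applies to $Y'$ and columns.

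Suppose $\nu(W(s))>12+3\log T$. Then some pair in $W'$ has the property in Lemma 5, with $X'$ and $Y'$ both of mass at least $1$. For all $x'\in X'$ and $y'\in Y'$,

$$a(y',x')=\chi(y',y,x,x')\,\frac{a(y',x)\,a(y,x')}{a(y,x)}\ge\frac{R^2}2.$$

Let $w_1>0$ be the infimum of all the numbers $x'-y$ and $x-y'$. There are two cases.

- Some $y'\in Y'$ has $x-y'\le2w_1$. Then $x'-y'\le3(x'-y)$ throughout $X'$, so the integral of $a$ over row $y'$ is at least $R^2/6>1$.
- Some $x'\in X'$ has $x'-y\le2w_1$. In the same way, the integral of $a$ over column $x'$ is at least $R^2/6>R$.

Both are impossible, the second because column $x'$ meets $W'$. ∎

### B.3 Proof of Theorem 2

Restrict the input to a segment, parametrized by $[0,1]$, on which $|f''|\ge\gamma>0$. Put $h=5\sqrt{\epsilon/\gamma}$ and $R=\log(1/h)$. Let $s(x)=b+Ux-A\pi(x)\ge0$ be the slack vector. It is a semialgebraic function of $x$.

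We use one observation in both parts. Suppose $g=\sum_i\lambda_is_i$ with $\lambda\ge0$, and that for some $(y,x)\in\Omega$ and $K<\sqrt R$,

$$g(x)\ge\sigma(y,x)/K,\qquad g\le K\sigma(y,\cdot)\ \text{ on }[y+h,1].\tag{10}$$

Then $(y,x)\in W(s_i)$ for some $i$ with $\lambda_i>0$. Otherwise

$$\frac1K\le\frac{g(x)}{\sigma(y,x)}\le R^{-2}\sum_{\lambda_i>0}\lambda_im_{s_i}(y)\le\frac KR,$$

which contradicts $K<\sqrt R$.

**(a)** Let $\lambda(y)$ be the Karush–Kuhn–Tucker (KKT) multiplier of least norm. It is semialgebraic and satisfies

$$\lambda(y)\ge0,\qquad Q\pi(y)+c+U_0y+A^\top\lambda(y)=0,\qquad\lambda(y)^\top s(y)=0.$$

Define $g_y(x)=\lambda(y)^\top s(x)\ge0$ and $\sigma(y,x)=g_y(x)+g_x(y)$.

*The kernel is admissible.* For $\alpha$ as in (7), let $\bar z,\bar\lambda,\bar s$ be the $\alpha$-combinations of $\pi,\lambda,s$. Terms affine in the input cancel, so $\bar s=-A\bar z$ and $A^\top\bar\lambda=-Q\bar z$. The sum in (7) equals $2\bar\lambda^\top\bar s=2\bar z^\top Q\bar z\ge0$.

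*The kernel is positive on $\Omega$.* If $\sigma(y,x)=0$, the average of the two primal-dual pairs satisfies the KKT conditions at $(x+y)/2$. The output there is then the average of the outputs at $x$ and $y$. Consequently

$$\gamma(x-y)^2/4\le\big|f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\big|\le4\epsilon,$$

and $|x-y|<h$.

*Certificates avoid any $k$ constraints.* By semialgebraicity, for all but finitely many $y$, each constraint active at $y$ is active on a neighborhood of $y$. Fix such a $y$ and a set $S$ with $|S|\le k$. Resilience gives a multiplier $\lambda^S$ at $y$ that vanishes on $S$.

Since $A^\top\lambda^S=A^\top\lambda(y)$, the function $(\lambda^S-\lambda(y))^\top s(x)$ is affine in $x$. It vanishes near $y$, and hence everywhere. Thus $g_y=\sum_{i\notin S}\lambda_i^Ss_i$.

*Counting.* After reversing the segment if necessary, $g_y(x)\ge\sigma(y,x)/2$ on a subset of $\Omega$ of measure at least $(R-1)/2$. There (10) holds with $g=g_y$ and $K=2$. Almost every such pair belongs to more than $k$ of the sets $W(s_i)$, since otherwise we could take their indices as $S$. Lemma 6 gives

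$$(k+1)\,\frac{R-1}2\le N(12+24\log R).\tag{11}$$

As $\epsilon\to0$, this reads $N\ge(1/96-o(1))(k+1)\Lambda(\epsilon)$, where the $o(1)$ depends only on $f$ and $\epsilon$.

**(b)** The value function $V(x)=c^\top\pi(x)$ is convex. For small $\epsilon$, we must therefore have $f''\ge\gamma$ on the segment. Take the admissible kernel $\sigma(y,x)=(x-y)^2$, and put

$$g_y(x)=V(x)-f(y)-f'(y)(x-y)+\epsilon.$$

Taylor's theorem gives (10) throughout $\Omega$, with $K$ depending only on $f$.

Let $|S|\le k$. By hypothesis, $c^\top z\ge f(y)+f'(y)(x-y)-\epsilon$ holds for all $(x,z)$ satisfying the surviving constraints and $0\le x\le1$. By Farkas' lemma, $g_y$ is a nonnegative combination of the $s_i$ with $i\notin S$ and the functions $x$ and $1-x$.

Every pair outside $W(x)\cup W(1-x)$ thus belongs to more than $k$ of the sets $W(s_i)$. By Lemma 6, these pairs have measure at least $(R-1)/2$ for large $R$. This gives (11) again. ∎

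### B.4 Proofs of the corollaries

*Corollary 1.* For fixed $a>0$, we have $\Lambda(\delta^{a/\delta})\sim a/\delta$ as $\delta\to0$. Since $\lfloor\delta N\rfloor+1>\delta N$, Theorem 2 forces $\Lambda(\epsilon)<100/\delta$ for small $\epsilon$. This gives the lower bound.

Conversely, rescale $f$ into $F_{2,d}$ and take $k$ large in Theorem 1. For small $\epsilon$ this gives $N\le C_dk\Lambda(\epsilon)$. Hence $\delta N\le k$ when $\epsilon=\delta^{c_d/\delta}$ with $c_d=1/(2C_d)$. ∎

*Corollary 2.* Use the construction of Theorem 1. Regard each inequality expressing an equation in (2) as a one-point family, with $D_i=1$ and $\delta_i=1/2$. There are $F=O(\log J)$ families in total. From family $i$, draw

$$\Big\lceil C\,\frac{D_i\log(1/\delta_i)+\log(2F/\eta)}{\rho\,\delta_i}\Big\rceil$$

constraints, with $C$ large. By (5) and $J\log F=O(n)$, the total size is as stated.

Given their number, the survivors of each family are independent samples. Chernoff's bound and Lemma 1 show that, with probability at least $1-\eta$, every family retains a member of each halfspace of mass at least $\delta_i$. This is all that the resilience argument in A.3 uses. By averaging, some fixed draw has this property with probability at least $1-\eta$ over the deletions. Apply Proposition 2 to that draw.

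For the lower bound, let $k$ be the largest integer with $(1-\rho)^k>\eta$. Any given set of at most $k$ constraints is contained in the deleted set with probability greater than $\eta$, so it must be harmless. Since $k+1\ge\log(1/\eta)/(2\rho)$, Theorem 2 applies. ∎

## Appendix C: Proof of Proposition 3

**(a)** By Jackson's theorem, $f$ is within $\epsilon$ of a polynomial of degree $m=O(\epsilon^{-1/r})$ in each variable. Its $D=(m+1)^d$ monomials are the unique solution of a triangular system: $z_0=1$, and one equation $z_\beta=x_iz_{\beta-e_i}$ for each $\beta\ne0$.

Multiply this system by a $(D+k)\times D$ Vandermonde matrix with distinct nodes, and write each equation as two inequalities. Any $k$ deletions leave $D$ intact equations, which are equivalent to the original system.

**(b)** Put $N=4m$ and $h=1/(2m)$. The variables are $w_1,\dots,w_N$. Define affine expressions by $u_0=x$ and $u_t=2w_t-u_{t-1}$. For small $\omega>0$, minimize $\sum_t\omega^tw_t^2$ subject to $w_t\ge u_{t-1}-h$ for each $t$.

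The *greedy* choice is $\hat w_t=(u_{t-1}-h)_+$ if constraint $t$ is present, and $\hat w_t=0$ if it is deleted. As $\omega\to0$, the minimizer converges to the greedy sequence, uniformly in $x$ and in the deleted set. To see this, assume convergence for the indices before $t$, and replace $w_t,\dots,w_N$ by greedy choices. Optimality gives $w_t^2\le\hat w_t^2+O(\omega)$. Since $\hat w_t$ is the feasible value nearest zero, $(w_t-\hat w_t)^2\le w_t^2-\hat w_t^2=O(\omega)$.

Along the greedy sequence, $u_t=-u_{t-1}$ if $w_t=0$, and $u_t=u_{t-1}-2h$ otherwise. In both cases $u_{t-1}^2-u_t^2=4hw_t\ge0$. Summing gives

$$x^2=4h\sum_tw_t+u_N^2.$$

Two consecutive intact steps reduce $|u|$ to at most $\max(h,|u|-2h)$. After at most $m$ deletions, at least $m$ of the $2m$ disjoint consecutive pairs are intact, so $|u_N|\le h$. Use the output $4h\sum_tw_t$, with $m$ large and then $\omega$ small. ∎
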